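# A Sharp Uniqueness Threshold for a Principal-Agent Mean-Field Game of Insurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniqueness of equilibrium in the mean-field insurance game of Cohen, He and Liu. Suppose that the mean and variance of the loss are convex and nonincreasing in effort, and that the effort cost is independent of the other characteristics, with density $f$ and distribution function $F$. If the effort ceiling does not bind, we prove that the equilibrium mean effort is unique whenever
$$x\cdot\operatorname*{ess\,sup}_{c>0}\,[\beta(2-\beta)\,c f(c)-F(c)]^+<1,$$
where $x$ is the interdependence parameter and $\beta$ is the coverage ratio. The constant $1$ is optimal for every $f$ and $\beta$: above it, some model of this kind has at least three equilibria. A general form of the criterion permits a binding ceiling, dependent characteristics and non-monotone convex losses. It is strictly weaker than the small-interaction condition of Cohen, He and Liu. For nonincreasing, possibly nonconvex losses and cost densities of bounded variation, a second criterion covers all contract menus at once. We also show that the insurer's best-equilibrium payoff attains its maximum on compact contract sets, with no uniqueness assumption.

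**Keywords:** mean-field games, insurance contract design, risk interdependence, uniqueness of equilibrium, Stackelberg equilibrium

**AMS Classification:** 91A16, 91B43, 91B41, 91A65

## 1. Introduction

We study the insurance market introduced by Cohen, He and Liu [CHL]. An insurer posts a contract, and a continuum of agents decide whether to buy it and how much to spend on prevention. Each agent's loss depends on her own effort plus $x$ times the population mean. Buying insurance changes her effort by a discrete amount, so one contract can induce several equilibria. We ask how large $x$ can be before this happens.

**Literature review.** The model builds on Khalili, Naghizadeh and Liu [KNL]. The closest result to ours is [CHL, Theorem 3.2], which proves uniqueness by contraction under the condition $3x+E_{\max}C_q<1$. We know of no stronger result for this model. That condition forces $x<1/3$, and it deteriorates as the effort ceiling grows or the screening discount shrinks. Outside this regime, [CHL, Corollary 4.1] gives $\varepsilon$-optimal contracts. Multiple equilibria in large security games are studied by Lelarge [L]. Hu and Kong [HK] obtain unique follower equilibria in a different mean-field reinsurance game.

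Several of our ideas have precedents. Herrendorf, Valentinyi and Waldmann [HVW] show that heterogeneity can remove multiplicity. Shape conditions on the type distribution, such as concavity, give uniqueness in entry games [TY, EPW]. Integrating by parts against a decreasing density is Hildenbrand's device for the law of demand [H], whose result Marhuenda [M] extended to non-monotone densities. We also use the envelope theorem (see [MS]) and Mas-Colell's distributional equilibria [MC].

**Our contribution.** We make three contributions.

First, for convex losses and conditionally absolutely continuous effort costs, we prove a uniqueness criterion (Theorem 3.1) whose hypotheses follow from those of [CHL, Theorem 3.2] (Proposition 3.1). For nonincreasing losses and independent costs, it gives the exact worst-case threshold for every cost density and coverage ratio (Theorem 3.2). Exactness needs a side condition, which is automatic if $x<1$ or the ceiling does not bind. In one example, the range of guaranteed uniqueness grows from $x<1/4228$ to $x\le 20$.

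Second, we prove that an exact optimal contract exists under the best-equilibrium criterion for every $x$ (Theorem 4.1). This can fail under the worst-equilibrium criterion.

Third, for nonincreasing losses and cost densities of bounded variation, we give a uniqueness criterion for arbitrary compact menus, without convexity (Theorem 5.1). It is exact for independent unimodal costs, under the same side condition.

**Economic implications.** With convex nonincreasing losses, only one group responds to a safer environment by working harder: the marginal agents who drop their coverage. Agents with cheaper effort free-ride, unless they are at the ceiling. The threshold weighs these two groups against each other. With independent costs, neither the premium nor the screening noise enters it.

**Methodological challenges and proof techniques.** The proof in [CHL] counts marginal agents along the noise coordinate and charges each of them the largest possible change in effort. We work along the cost coordinate, where effort is the derivative of the value function. An integration by parts then removes the size of the effort change altogether. What remains is the marginal value of the spillover as a function of cost. For convex nonincreasing losses, we show that it has at most one downward jump, and we find the sharp bound on that jump.

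**Organization.** Section 2 states the model. Section 3 treats the agents' equilibrium, Section 4 the insurer's problem, and Section 5 menus. Section 6 concludes. The appendix contains the proofs.

## 2. The Model

Efforts lie in $[0,E]$, where $E=E_{\max}\in(0,\infty)$. We allow any $x>0$. The mean $\mu$ and variance $\lambda\ge0$ of the loss are continuous on $I=[0,(1+x)E]$.

A type $\theta=(\gamma,c,\sigma)$ lists risk aversion, effort cost and screening noise. Its law $\pi$ is carried by $\Theta=[0,\gamma_{\max}]\times[0,c_{\max}]\times[0,\sigma_{\max}]$, with $\gamma>0$ almost surely. We write $\omega=(\gamma,\sigma)$ and denote the law of $\omega$ by $\nu$.

A contract $k=(p,\alpha,\beta)\in[0,\infty)^2\times[0,1]$ lists a premium, a screening discount and a coverage ratio. Given the mean effort $m$, an agent minimizes the certainty-equivalent cost
$$\mathrm{CE}(e,k;\theta,m)=p+(c-\alpha)e+\tfrac12\gamma\alpha^2\sigma^2+R_\beta(e+xm),$$
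where
$$R_\beta=(1-\beta)\mu+\tfrac12\gamma(1-\beta)^2\lambda .$$

The outside option is the contract $0=(0,0,0)$. A *menu* is a compact set $\mathcal C$ of contracts containing $0$, and the single-contract model is $\mathcal C=\{0,k\}$. Let $V(\theta,m)$ be the minimum of $\mathrm{CE}$ over $[0,E]\times\mathcal C$. The same formula defines $V$ for all real $\gamma$ and $c$.

**Definition 2.1.** A *mean-field Nash equilibrium* is a probability measure $\tau$ on triples $(\theta,k,e)\in\Theta\times\mathcal C\times[0,E]$, with first marginal $\pi$, such that $\mathrm{CE}(e,k;\theta,m)=V(\theta,m)$ holds $\tau$-a.s. for $m=\int e\,d\tau$. The insurer's payoff is
$$J(\tau)=\int\big(p-\alpha e-\beta\mu(e+xm)\big)\,d\tau .$$

Each result states which of the following conditions it uses.

**Assumption 2.1.**

- **(C)** The functions $\mu$ and $\lambda$ are convex.
- **(M)** The functions $\mu$ and $\lambda$ are nonincreasing.
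- **(D)** Conditionally on $\omega$, the cost $c$ has a density $f_\omega$, which we extend by zero to $\mathbb R$.

**Remark 2.1.** In [CHL, Definition 3.1], a single-contract equilibrium consists of a participation probability $q(\theta)$ and efforts $e^{\rm in}(\theta)$, $e^{\rm out}(\theta)$. These define a measure $\tau$ with the same mean effort and payoff.

Conversely, assume (C) and take $\tau$ as in Definition 2.1. Let $q$ be the conditional probability of participation and $e^{\rm in},e^{\rm out}$ the conditional mean efforts, using any measurable minimizer where one is undefined. The sets of minimizers are intervals, so this is an equilibrium in the sense of [CHL]. Its mean effort is unchanged, and its payoff is at least $J(\tau)$ by Jensen's inequality. Under (C), the two definitions therefore give the same mean efforts and the same best payoff.

## 3. Lower-Level Mean-Field Model of Agents

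### 3.1. Existence of Equilibrium

The next lemma is standard; compare [MC] and [CHL, Theorem 3.1]. Appendix A.1 gives a short proof.

**Lemma 3.1.** *Every menu has an equilibrium. Under (D), for each $m$ the optimal effort $e(\theta,m)$ is unique and equals $\partial_cV(\theta,m)$ for $\pi$-a.e. $\theta$. In that case*
$$\Phi(m)=\int e(\theta,m)\,d\pi(\theta)$$
*is continuous, and its fixed points are exactly the equilibrium mean efforts.*

### 3.2. Uniqueness of Equilibrium

Fix a single contract $k=(p,\alpha,\beta)$, assume (C) and (D), and put
$$\rho=\beta(2-\beta)=1-(1-\beta)^2 .$$
Under (M), call $\ell\ge0$ a *ceiling level* if
$$\ell\ge\max\{-R_0'(E+),\ \alpha-R_\beta'(E+)\}\qquad\text{for all }\gamma\in[0,\gamma_{\max}].$$
An agent with $c>\ell$ never wishes to exceed the effort $E$. For a density $f$, define
$$K_{\beta,\ell}(f)=\operatorname*{ess\,sup}_{c>0}\Big[\rho\,w(c)f(c)-\int_{(\ell,c)}f\Big]^+,\qquad w(c)=\min\Big\{c\vee\ell,\ \frac{c}{(1-\beta)^2}\Big\}.\tag{3.1}$$
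Here $c/0=\infty$, and $(\ell,c)$ is empty if $c\le\ell$. Let $F$ be the distribution function of $f$. We say that the ceiling *does not bind* if $F(\ell)=0$. In that case
$$K_{\beta,\ell}(f)=\operatorname*{ess\,sup}_{c>0}\,[\rho\,cf(c)-F(c)]^+ .$$

Let $L_\mu,L_\lambda\in[0,\infty]$ be the Lipschitz constants of $\mu,\lambda$ on $I$, and let $\Lambda=\beta L_\mu+\frac12\gamma_{\max}\rho L_\lambda$. We use the convention $0\cdot\infty=0$. Set
$$\kappa_\omega=\begin{cases}K_{\beta,\ell}(f_\omega)&\text{if (M) holds},\\ (c_{\max}\vee\Lambda)\,\|f_\omega\|_\infty&\text{otherwise.}\end{cases}$$

Let $V^{\rm in}$ and $V^{\rm out}$ be the minimized costs under $k$ and under $0$, and let $\Delta=V^{\rm in}-V^{\rm out}$. Only those $\omega$ for which some cost is marginal will matter:
$$S(m)=\{\omega:\Delta(\gamma,c,\sigma;m)=0\text{ for some }c\in[0,c_{\max}]\},\qquad \kappa(m)=\int_{S(m)}\kappa_\omega\,d\nu(\omega).$$

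**Theorem 3.1.** *Fix a contract and assume (C) and (D). For $0\le m_1<m_2\le E$,*
$$\Phi(m_2)-\Phi(m_1)\le x\int_{m_1}^{m_2}\kappa(m)\,dm.\tag{3.2}$$
*If $x\kappa(m)<1$ for a.e. $m$, then there is exactly one equilibrium mean effort, and the equilibrium effort of $\pi$-a.e. type is unique. If, in addition, $\alpha>0$ and $\pi$ has a Lebesgue density, participation is also unique $\pi$-a.e.*

*Sketch of the proof.* Fix $\omega$. The costs at which an agent stays uninsured form an interval. The marginal value of the spillover is nondecreasing in $c$, except possibly at the two ends of this interval. We bound the two jumps and integrate against the density. See Appendix A.2.

We now compare this with [CHL, Assumption 3.2]. Its conditions (U1)–(U5) require strictly convex Lipschitz $\mu,\lambda$, a contract with $\alpha>0$ and $\beta<1$, and a density bounded by $C_f$ on
$$[\gamma_{\min},\gamma_{\max}]\times[0,c_{\max}]\times[\sigma_{\min},\sigma_{\max}],\qquad \gamma_{\min},\sigma_{\min}>0.$$
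Condition (U6) is $3x+EC_q<1$, where
$$C_q=\frac{C_f(\gamma_{\max}-\gamma_{\min})c_{\max}C_m}{\gamma_{\min}\alpha^2\sigma_{\min}},$$
$$C_m=x\Big(2c_{\max}+\alpha+(2-\beta)L_\mu+\tfrac12\gamma_{\max}\big((1-\beta)^2+1\big)L_\lambda\Big).$$

**Proposition 3.1.** *Assume (U1)–(U5), and use the least ceiling level if (M) holds. Then $x\kappa(m)\le EC_q$ for all $m$. Hence (U1)–(U6) imply every hypothesis of Theorem 3.1.*

The proof is in Appendix A.3. The estimate (3.2) is one-sided, and we do not assert that $\Phi$ is a contraction in the larger range.

### 3.3. Sharpness of the Threshold

Fix $\beta\in[0,1]$, $\ell\ge0$ and a density $f$ on $[0,c_{\max}]$. Let $\mathcal A(\beta,\ell,f)$ be the class of single-contract models that satisfy (C) and (M), have coverage ratio $\beta$, admit $\ell$ as a ceiling level, and have $c$ independent of $\omega$ with density $f$.

**Theorem 3.2.** *Let $K=K_{\beta,\ell}(f)$.*

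1. *If $xK<1$, every model in $\mathcal A(\beta,\ell,f)$ has exactly one equilibrium mean effort.*
2. *If $xK>1$ and $xF(\ell)<1$, some model in $\mathcal A(\beta,\ell,f)$ has at least three. When $\beta=1$, the law $\nu$ in this model can be prescribed arbitrarily.*

*Sketch of the proof.* Part 1 follows from Theorem 3.1. For part 2, we use a piecewise linear loss and choose the premium so that the marginal cost nearly attains the supremum in (3.1). This produces a fixed point at which $\Phi'>1$. See Appendix A.4.

**Remark 3.1.** The condition $xF(\ell)<1$ holds whenever the ceiling does not bind. It also holds throughout the range $x<1$ in which [CHL] formulate the mean-field model. Sharpness refers to the class: a particular model may have a unique equilibrium beyond $x=1/K$.

### 3.4. Examples

If $c$ is uniform on $[c_0,c_1]$ and $\ell\le c_0$, then $K=\rho c_0/(c_1-c_0)$. The exact threshold is therefore
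$$x=\frac{c_1-c_0}{\beta(2-\beta)\,c_0}.$$

For a direct comparison with [CHL], let $\pi$ be uniform on $[1,2]\times[0,4]\times[1,2]$. Take $\mu(z)=\lambda(z)=10\exp(-z)$, $E=5$, $\alpha=0.2$, $\beta=0.6$ and any premium. Then $C_m=33.8x$ and $C_q=845x$, so (U6) reads $x<1/4228$. On the other hand, $\ell=0.2+5.6\exp(-5)<0.238$ is a ceiling level, and $K=\rho\ell/4<1/20$. Theorem 3.1 gives uniqueness for all $x\le20$.

## 4. Upper-Level Insurer's Contract-Design Problem

Let $\mathcal K$ be a compact set of contracts containing $0$. Let $\mathfrak M$ be a nonempty family of menus in $\mathcal K$ that is closed in the Hausdorff metric. Examples are the menus $\{0,k\}$ with $k$ in a compact set, the menus with at most $n$ contracts, and all menus in $\mathcal K$. Write $\mathcal J^{\rm best}(\mathcal C)$ and $\mathcal J^{\rm worst}(\mathcal C)$ for the supremum and infimum of $J$ over the equilibria of $\mathcal C$.

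**Theorem 4.1.** *For every $x>0$, the following hold.*

1. *There are $\mathcal C^*\in\mathfrak M$ and an equilibrium $\tau^*$ of $\mathcal C^*$ with $J(\tau^*)=\sup_{\mathfrak M}\mathcal J^{\rm best}$.*
2. *Suppose that $(\gamma,c)$ has a conditional density given $\sigma$, and that each menu in $\mathfrak M$ has exactly one equilibrium mean effort. Then $\mathcal J^{\rm best}=\mathcal J^{\rm worst}$, and this function is continuous on $\mathfrak M$.*

*Sketch of the proof.* Part 1 is a compactness argument for the measures $\tau$. For part 2, we express the insurer's profit through $V$ and its derivatives, which makes ties irrelevant. See Appendix A.5.

By Remark 2.1, part 1 turns the best-equilibrium statement of [CHL, Corollary 4.1] into exact existence under the same assumptions. Part 2 and Theorem 3.1 extend [CHL, Proposition 4.1] to the larger uniqueness range, with $\alpha=0$ and $\beta=1$ allowed.

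**Remark 4.1.** The worst-equilibrium payoff need not attain its supremum. Take the single type $(1,1,1)$, $\mu\equiv0$, $\lambda\equiv2$, and single contracts in $[0,1]\times\{0\}\times[0,\frac12]$. All efforts vanish and $\Delta=p-\rho$. Thus $\mathcal J^{\rm worst}=p\,\mathbf 1_{\{p<\rho\}}$, whose supremum $3/4$ is not attained.

## 5. Contract Menu

Assume (M) and (D), but not (C). Suppose that $\mu+\frac12\gamma_{\max}\lambda$ is $\ell_0$-Lipschitz on $[E,(1+x)E]$. Unlike a ceiling level, $\ell_0$ does not depend on any contract.

Suppose also that each $f_\omega$ has bounded variation on $\mathbb R$. Let $df_\omega^+$ be the positive part of its distributional derivative, including any jump at $0$. Define
$$K^+=\iint(c\vee\ell_0)\,df_\omega^+(c)\,d\nu(\omega).$$

**Theorem 5.1.** *Under the assumptions of this section, every menu satisfies*
$$-x(K^++1)\le\frac{\Phi(m_2)-\Phi(m_1)}{m_2-m_1}\le xK^+\qquad(m_1\ne m_2).\tag{5.1}$$
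*If $xK^+<1$, every menu has exactly one equilibrium mean effort. It is the fixed point of the contraction $m\mapsto(2\Phi(m)+xm)/(2+x)$.*

*Sketch of the proof.* An agent can replace lost spillover with her own effort, up to the ceiling. A unit of spillover is therefore worth between $0$ and $c\vee\ell_0$ to her. We integrate this bound against $df_\omega$. See Appendix A.6.

**Corollary 5.1.** *Under the assumptions of this section, the following hold.*

1. *If each $f_\omega$ is nonincreasing on $(0,\infty)$, then $K^+=\ell_0\int f_\omega(0+)\,d\nu$. If also $\mu$ and $\lambda$ are constant beyond $E$, the equilibrium mean effort is unique for every menu and every $x$.*
2. *If $c$ is independent of $\omega$ with a bounded unimodal density $f$, then $K^+=K_{1,\ell_0}(f)$. If also $xK^+>1$ and $xF(\ell_0)<1$, uniqueness fails for this population under some single contract and some convex $\mu,\lambda$ satisfying the assumptions of this section.*

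In the numerical example of Section 3.4, $K^+=5\exp(-5)$. Every menu there has a unique equilibrium mean effort for $x\le29$.

## 6. Conclusions and Future Outlook

For convex nonincreasing losses and independent costs, the worst-case uniqueness threshold is given by (3.1) whenever $xF(\ell)<1$. We have not treated the boundary case $xK=1$ or proved sharpness when $xF(\ell)\ge1$. The exact menu threshold for densities with several modes also remains open.

## References

[AB] C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.

[CHL] A. Cohen, R. He and M. Liu. A principal-agent mean-field game model of insurance with risk interdependence. arXiv:2607.17214, 2026.

[EPW] J.-A. Espín-Sánchez, Á. Parra and Y. Wang. Equilibrium uniqueness in entry games with private information. *RAND J. Econ.* 54, 2023.

[H] W. Hildenbrand. On the "law of demand". *Econometrica* 51:997–1020, 1983.

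[HK] R. Hu and B. Kong. Optimal reinsurance premium differentiation with endogenous classification among competing insurers. arXiv:2612.04902, 2026.

[HVW] B. Herrendorf, Á. Valentinyi and R. Waldmann. Ruling out multiplicity and indeterminacy: the role of heterogeneity. *Rev. Econ. Stud.* 67:295–307, 2000.

[KNL] M. M. Khalili, P. Naghizadeh and M. Liu. Designing cyber insurance policies: the role of pre-screening and security interdependence. *IEEE Trans. Inf. Forensics Secur.* 13:2226–2239, 2018.

[L] M. Lelarge. Coordination in network security games: a monotone comparative statics approach. arXiv:1208.3994, 2012.

[M] F. Marhuenda. Distribution of income and aggregation of demand. *Econometrica* 63:647–666, 1995.

[MC] A. Mas-Colell. On a theorem of Schmeidler. *J. Math. Econ.* 13:201–206, 1984.

[MS] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica* 70:583–601, 2002.

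[TY] G. Tan and O. Yilankaya. Equilibria in second price auctions with participation costs. *J. Econ. Theory* 130:205–219, 2006.

## Appendix A

### A.1. Proof of Lemma 3.1

Let $\mathcal K$ be a compact set of contracts containing the menu. The set of probability measures on $\Theta\times\mathcal K\times[0,E]$ with first marginal $\pi$ is convex and weakly compact. Since $\mathrm{CE}$ is uniformly continuous, the value $V_{\mathcal C}(\theta,m)$ is jointly continuous in $(\mathcal C,\theta,m)$. Hence
$$Q(\mathcal C,m,\tau)=\int\Big(\operatorname{dist}(k,\mathcal C)+\big|\mathrm{CE}(e,k;\theta,m)-V_{\mathcal C}(\theta,m)\big|\Big)\,d\tau\tag{A.1}$$
is continuous. It vanishes exactly when $\tau$ is carried by best responses to $m$.

Such a $\tau$ exists, because a jointly continuous function minimized over a fixed compact set has a measurable minimizer [AB, Theorem 18.19]. The correspondence
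$$\Gamma(m)=\Big\{\int e\,d\tau:\ Q(\mathcal C,m,\tau)=0\Big\}\subset[0,E]$$
therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, and hence an equilibrium.

As a minimum of affine functions, $V$ is concave in $c$, and every optimal effort is a supergradient. For fixed $\omega$ and $m$, the optimal effort is thus unique and equal to $\partial_cV$ for all but countably many $c$. Under (D) we obtain $\Gamma(m)=\{\Phi(m)\}$, and the closed graph makes $\Phi$ continuous. ∎

### A.2. Proof of Theorem 3.1

In Steps 1–4 we fix $\omega$, let $c$ range over $\mathbb R$, and use the variable $y=xm$. We call $z=e+y$ the agent's *total*. For $s\in\{\rm out,in\}$, write $\alpha^{\rm out}=0$, $\alpha^{\rm in}=\alpha$, $R^{\rm out}=R_0$ and $R^{\rm in}=R_\beta$.

**Step 1. The marginal value of the spillover.** Call $y\in(0,xE)$ *regular* if $\mu$ and $\lambda$ are differentiable at both $y$ and $y+E$. All but countably many $y$ are regular. For regular $y$, define
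$$u^s=-(R^s)'(y+E)\ \le\ v^s=-(R^s)'(y),\qquad \psi^s(c)=\min\{v^s,\max\{u^s,c-\alpha^s\}\}.$$
Each $\psi^s$ is nondecreasing and $1$-Lipschitz.

Let $h(z)=(c-\alpha^s)z+R^s(z)$, and let $z^\circ$ minimize $h$ on $I$. By convexity,
$$V^s(c,y)=\text{const}-(c-\alpha^s)y+h(y\vee z^\circ)+h\big((y+E)\wedge z^\circ\big),$$
where the constant does not depend on $y$. Thus $V^s(c,\cdot)$ is absolutely continuous, and $\partial_yV^s=-\psi^s(c)$ at regular $y$.

If $c-\alpha^s>v^s$, the only optimal total for option $s$ is $y$. If $c-\alpha^s<u^s$, it is $y+E$. Otherwise, every optimal total $z$ satisfies $0\in\partial h(z)$. In all three cases, an optimal total $z$ satisfies
$$-\psi^s(c)\in\partial R^s(z),\tag{A.2}$$
$$z>y\ \Rightarrow\ c-\alpha^s\le v^s,\qquad z<y+E\ \Rightarrow\ c-\alpha^s\ge u^s.\tag{A.3}$$

**Step 2. The uninsured costs form an interval.** Fix a regular $y$. For each $c$, choose a total $z(c)$ that is optimal when the option is also chosen optimally. Adding the optimality inequalities for two costs shows that $z(\cdot)$ is nonincreasing.

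At a given total $z$, staying out is weakly better exactly when
$$\beta\mu(z)+\tfrac12\gamma\rho\lambda(z)+\alpha(z-y)\le p+\tfrac12\gamma\alpha^2\sigma^2 .$$
The left side is convex, so this inequality defines an interval of totals. Set $s(c)=\rm out$ if $z(c)$ lies in that interval, and $s(c)=\rm in$ otherwise. Then $(s(c),z(c))$ is optimal, and $O=\{c:s(c)=\rm out\}$ is an interval. Put $\psi(c)=\psi^{s(c)}(c)$.

Suppose that $O$ has endpoints $-\infty\le a<b\le\infty$. By continuity, $\Delta=0$ at each finite endpoint. Equal totals receive the same option, so
$$z(c')>z(c)\ \text{ if }c'<a<c<b,\qquad z(c)>z(c'')\ \text{ if }a<c<b<c''.\tag{A.4}$$

**Step 3. The two jumps.** Let $g\ge0$ be absolutely continuous on $\mathbb R$ and vanish outside $[0,c_{\max}]$. Define
$$B(g)=\begin{cases}\sup_{t>0}\big[\rho w(t)g(t)-\int_{(\ell,t)}g\big]^+&\text{if (M) holds},\\ (c_{\max}\vee\Lambda)\|g\|_\infty&\text{otherwise.}\end{cases}$$
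We claim that
$$\int\psi g'\,dc\le B(g)\,\mathbf 1_{\{\omega\in S(y/x)\}}.\tag{A.5}$$

If $O$ has empty interior, then $\psi=\psi^{\rm in}$ a.e., and the left side is nonpositive. Otherwise, integration by parts on the three pieces gives
$$\int\psi g'\,dc=j_a\,g(a)+j_b\,g(b)-\int\psi'g\,dc.\tag{A.6}$$
Here $\psi'\ge0$ is the a.e. derivative, terms at infinite endpoints are omitted, and
$$j_a=\psi^{\rm in}(a)-\psi^{\rm out}(a),\qquad j_b=\psi^{\rm out}(b)-\psi^{\rm in}(b).$$
If $\omega\notin S(y/x)$, then $a,b\notin[0,c_{\max}]$, and (A.5) follows.

To bound the jumps, take $c\in(a,b)$. By (A.2), there are $\dot\mu\in\partial\mu(z(c))$ and $\dot\lambda\in\partial\lambda(z(c))$ with
$$\psi^{\rm out}(c)=-\dot\mu-\tfrac12\gamma\dot\lambda .$$
Put $t(c)=-(1-\beta)\dot\mu-\frac12\gamma(1-\beta)^2\dot\lambda$, so that $-t(c)\in\partial R^{\rm in}(z(c))$. By (A.2), (A.4) and monotonicity of subgradients, $\psi^{\rm in}(c')\le t(c)$ for $c'<a$, and $t(c)\le\psi^{\rm in}(c'')$ for $c''>b$. At finite endpoints, continuity gives
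$$\psi^{\rm in}(a)\le t(c)\le\psi^{\rm in}(b).\tag{A.7}$$

*Suppose that (M) holds.* Then $\dot\mu,\dot\lambda\le0$, so
$$(1-\rho)\psi^{\rm out}(c)\le t(c)\le\psi^{\rm out}(c).$$
Letting $c\downarrow a$ and $c\uparrow b$ in (A.7), we obtain
$$j_a\le0,\qquad \psi^{\rm in}(b)\ge(1-\rho)\psi^{\rm out}(b).\tag{A.8}$$
We may assume $b\in(0,c_{\max})$, since otherwise (A.6) is nonpositive.

By convexity and the definition of $\ell$, we have $\alpha^s+u^s\le\ell$ for both options. In particular, $\psi^{\rm out}(b)\le b\vee\ell$. For $c''>b$ we have $z(c'')<y+E$ by (A.4), so (A.3) gives $\psi^{\rm in}(c'')\le c''$. With (A.8), this yields $(1-\rho)\psi^{\rm out}(b)\le b$. Hence $\psi^{\rm out}(b)\le w(b)$, and
$$j_b\le\rho\,\psi^{\rm out}(b)\le\rho\,w(b).$$

For $c\in(\ell,b)$, monotonicity of $z(\cdot)$ and (A.4) give $z(c)>y$. By (A.3), $u^{s(c)}<c-\alpha^{s(c)}\le v^{s(c)}$, so $\psi(c)=c-\alpha^{s(c)}$. Thus $\psi'=1$ a.e. on $(\ell,b)$, and (A.6) proves (A.5).

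*Suppose that (M) fails.* We have
$$|\psi^{\rm out}(c)-t(c)|=\big|\beta\dot\mu+\tfrac12\gamma\rho\dot\lambda\big|\le\Lambda,$$
so (A.7) gives $j_a,j_b\le\Lambda$. This proves (A.5) if at most one boundary term in (A.6) is positive. If both are positive, then $a,b\in[0,c_{\max}]$ and
$$j_a+j_b=\big[\psi^{\rm out}(b)-\psi^{\rm out}(a)\big]-\big[\psi^{\rm in}(b)-\psi^{\rm in}(a)\big]\le b-a\le c_{\max}.$$
Again (A.5) follows.

**Step 4. Integration in the mean field.** The function $V=\min\{V^{\rm in},V^{\rm out}\}$ is absolutely continuous in $y$. Fix a regular $y$ at which $V(c,\cdot)$ is differentiable. The function $V^{s(c)}(c,\cdot)$ touches it from above there, so $\partial_yV=-\psi(c)$. This derivative is bounded, uniformly in $c$, by $\max_s(|u^s|+|v^s|)$, which is integrable in $y$.

Let $y_i=xm_i$ and $e_i(c)=\partial_cV(c,y_i)$. Since $V$ is Lipschitz in $c$, integration by parts, Fubini's theorem and (A.5) give
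$$\int(e_2-e_1)g\,dc=\int\big[V(c,y_1)-V(c,y_2)\big]g'\,dc=\int_{y_1}^{y_2}\!\!\int\psi g'\,dc\,dy\le x\,T_\omega B(g),\tag{A.9}$$
where $T_\omega$ is the Lebesgue measure of $\{m\in[m_1,m_2]:\omega\in S(m)\}$.

We now approximate $f=f_\omega$. For $0<\varepsilon<c_{\max}$, put
$$f^\varepsilon=f\,\mathbf 1_{[0,c_{\max}-\varepsilon]},\qquad g_\varepsilon(c)=\frac1\varepsilon\int_{c-\varepsilon}^cf^\varepsilon .$$
Each $g_\varepsilon$ is admissible in Step 3. Moreover, $g_\varepsilon\to f$ in $L^1$ and $\|g_\varepsilon\|_\infty\le\|f\|_\infty$. We claim that $\limsup_{\varepsilon\to0}B(g_\varepsilon)\le\kappa_\omega$. Only the case (M) needs an argument.

Let $\eta_\varepsilon$ be the largest mass that $f$ gives to an interval of length $\varepsilon$, so that $\eta_\varepsilon\to0$. Let $L_w<\infty$ be the Lipschitz constant of $w$ on $(0,\infty)$. Fix $t>0$. By (3.1), for a.e. $c\in(0,t)$,
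$$\rho w(c)f^\varepsilon(c)\le\kappa_\omega+\int_{(\ell,t)}f^\varepsilon .$$
Averaging over $c\in(t-\varepsilon,t)$, where negative $c$ contribute nothing to the left side, gives
$$\rho w(t)g_\varepsilon(t)\le\kappa_\omega+\int_{(\ell,t)}f^\varepsilon+L_w\eta_\varepsilon .$$
Also $\int_{(\ell,t)}g_\varepsilon\ge\int_{(\ell,t)}f^\varepsilon-\eta_\varepsilon$. Hence $B(g_\varepsilon)\le\kappa_\omega+(L_w+1)\eta_\varepsilon$, which proves the claim. Since efforts are bounded, (A.9) passes to the limit:
$$\int(e_2-e_1)f_\omega\,dc\le x\,T_\omega\kappa_\omega .$$

**Step 5. Conclusion.** The set $\{(\omega,m):\omega\in S(m)\}$ is closed. Integrating the last inequality against $\nu$ and applying Tonelli's theorem gives (3.2).

If $x\kappa<1$ a.e., then $m-\Phi(m)$ is strictly increasing. Lemma 3.1 then gives exactly one equilibrium mean effort and a.e. unique efforts. If $\alpha>0$, then $\Delta$ is strictly increasing in $\sigma$. When $\pi$ has a density, the indifferent types therefore form a null set, as observed in [CHL]. ∎

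### A.3. Proof of Proposition 3.1

Conditions (C) and (D) are immediate. If (M) holds, the least ceiling level satisfies $\ell\le\alpha+L_\mu+\frac12\gamma_{\max}L_\lambda$, and $\kappa_\omega\le(c_{\max}\vee\ell)\|f_\omega\|_\infty$. In both cases of the definition of $\kappa_\omega$, we therefore have
$$x\kappa_\omega\le C_m\|f_\omega\|_\infty .$$
The bound on the joint density gives $\|f_\omega\|_\infty\,d\nu\le C_f\,d\gamma\,d\sigma$.

Write $\Delta=\frac12\gamma\alpha^2\sigma^2+\Delta_0(\gamma,c;m)$. The function $\Delta_0$ is $E$-Lipschitz in $c$, since its a.e. derivative is a difference of two efforts. If $(\gamma,\sigma)$ and $(\gamma,\sigma')$ belong to $S(m)$, with $\gamma\ge\gamma_{\min}$ and $\sigma,\sigma'\ge\sigma_{\min}$, it follows that
$$\gamma_{\min}\alpha^2\sigma_{\min}|\sigma-\sigma'|\le\tfrac12\gamma\alpha^2|\sigma^2-\sigma'^2|\le Ec_{\max}.$$
Integrating over $\sigma$ and then over $\gamma$ gives
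$$x\kappa(m)\le C_mC_f(\gamma_{\max}-\gamma_{\min})\frac{Ec_{\max}}{\gamma_{\min}\alpha^2\sigma_{\min}}=EC_q .\qquad∎$$

### A.4. Proof of Theorem 3.2

Part 1 holds because $\kappa(m)\le K$. We prove part 2.

**Step 1. Setup.** Since $K>0$, we have $\rho>0$. Choose $b>0$, $b\ne\ell$, such that $F'(b)=f(b)$ and
$$x\big[\rho w(b)f(b)-(F(b)-F(\ell))^+\big]>1.\tag{A.10}$$
Then $f(b)>0$, and so $0<F(b)<1$.

We will construct a convex nonincreasing function $\varphi\ge0$ on $I$ and a premium $p\ge0$. We set $\alpha=0$, $\gamma\equiv\gamma_{\max}$, $\mu=0$ and $\lambda=2\varphi/\gamma_{\max}$. If $\beta=1$, we may instead take $\mu=\varphi$, $\lambda=0$ and any $\nu$. In either case,
$$R_0=\varphi,\qquad R_\beta=(1-\rho)\varphi .$$
An insured agent with cost $c>0$ chooses effort like an uninsured agent with cost $c/(1-\rho)$. Hence $\partial_c\Delta=e^{\rm in}-e^{\rm out}\le0$ a.e., and $\Delta$ is nonincreasing on $c>0$.

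**Step 2. The case $b>\ell$.** Here $w(b)=b$. By (A.10), we can choose $r>b$ close to $b$ such that
$$A:=b-(1-\rho)r>0,\qquad x\big[Af(b)-F(b)+F(\ell)\big]>1 .$$
For $d_*\in(0,E)$, put
$$m_*=EF(\ell)+d_*\big(F(b)-F(\ell)\big)\in(0,E),\qquad z_0=xm_*+d_* .$$
Since $xF(\ell)<1$, we can fix $d_*$ so small that $z_0\le E$. Define
$$\varphi(z)=H+r(z_0-z)^+-\ell(z-z_0)^+,\qquad p=\rho H+Ad_*,$$
with $H>0$ large enough that $\varphi\ge0$ on $I$. Then $\ell$ is a ceiling level.

For $m$ near $m_*$, let $d(m)=z_0-xm\in(0,E)$. If $\max\{\ell,(1-\rho)r\}<c<r$, then $e^{\rm out}=d(m)$ and $e^{\rm in}=0$, so
$$\Delta=Ad_*-\big(c-(1-\rho)r\big)d(m).$$
This vanishes at $b(m)=(1-\rho)r+Ad_*/d(m)$, and $b(m_*)=b$. By Step 1, all costs below $b(m)$ stay out and all costs above it participate. Costs below $\ell$ exert effort $E$. Therefore
$$\Phi(m)=EF(\ell)+d(m)\big[F(b(m))-F(\ell)\big].$$
It follows that $\Phi(m_*)=m_*$ and $\Phi'(m_*)=x[Af(b)-F(b)+F(\ell)]>1$.

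**Step 3. The case $b<\ell$.** Here $w(b)=\min\{\ell,b/(1-\rho)\}>b$. Choose $r\in(b,w(b))$ with $x\rho rf(b)>1$. Define
$$m_*=EF(b),\qquad\varphi(z)=H-rz,\qquad p=\rho H-\rho rxm_*-(r-b)E,$$
with $H$ large enough that $\varphi\ge0$ on $I$ and $p\ge0$. Since $r<\ell$, the number $\ell$ is again a ceiling level.

If $(1-\rho)r<c<r$, then $e^{\rm out}=E$ and $e^{\rm in}=0$, so
$$\Delta=\rho rx(m-m_*)+(b-c)E .$$
This range of costs contains $b$. For $m$ near $m_*$, Step 1 gives
$$\Phi(m)=E\,F\big(b+\rho rx(m-m_*)/E\big).$$
Thus $\Phi(m_*)=m_*$ and $\Phi'(m_*)=x\rho rf(b)>1$.

**Step 4. Three equilibria.** In both cases there are $m_-<m_*<m_+$ in $(0,E)$ with $\Phi(m_-)<m_-$ and $\Phi(m_+)>m_+$. The map $\Phi$ is continuous, with $\Phi(0)\ge0$ and $\Phi(E)\le E$. It therefore has a fixed point in each of $[0,m_-)$, $(m_-,m_+)$ and $(m_+,E]$. ∎

The two strict inequalities in Step 4 persist under small perturbations of the contract and small uniform perturbations of $\mu,\lambda$. Indeed, the concave functions $c\mapsto V$ converge, so their derivatives converge a.e. The multiplicity is therefore not an artifact of $\alpha=0$ or of piecewise linear losses.

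### A.5. Proof of Theorem 4.1

The family $\mathfrak M$ is compact. By continuity of (A.1), the set
$$Z=\Big\{(\mathcal C,\tau):\ \mathcal C\in\mathfrak M,\ Q\Big(\mathcal C,\int e\,d\tau,\tau\Big)=0\Big\}$$
of menus paired with their equilibria is compact. By Lemma 3.1 it projects onto $\mathfrak M$. The payoff $J$ is weakly continuous, so it attains its maximum on $Z$. This proves part 1.

For part 2, note that $\mathrm{CE}$ is affine in $(\gamma,c)$. Hence $V$ is concave in $(\gamma,c)$. For each $m$, it is therefore differentiable in these variables at $\pi$-a.e. type. At such a type, every optimal pair $(k,e)$ satisfies
$$e=\partial_cV,\qquad \tfrac12\alpha^2\sigma^2+\tfrac12(1-\beta)^2\lambda(e+xm)=\partial_\gamma V .$$
Substituting into $\mathrm{CE}=V$ gives
$$p-\alpha e-\beta\mu(e+xm)=V-c\,\partial_cV-\gamma\,\partial_\gamma V-\mu(\partial_cV+xm).$$
Thus the menu and the mean effort determine $J$. If the mean effort is unique, then $\mathcal J^{\rm best}=\mathcal J^{\rm worst}$. The graph of this function is a continuous image of $Z$ and hence compact, so the function is continuous. ∎

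### A.6. Proofs of Theorem 5.1 and Corollary 5.1

Fix $\omega$ and $m_1<m_2$. Put $\delta=x(m_2-m_1)$ and $G(c)=V(\theta,m_1)-V(\theta,m_2)$. We claim that
$$0\le G(c)\le\delta\,(c\vee\ell_0)\qquad\text{for }c\ge0.\tag{A.11}$$
The lower bound follows from (M).

For the upper bound, let $(k,e)$ be optimal at $m_2$. At $m_1$, use the same contract with effort $e'=\min\{e+\delta,E\}$. The extra effort costs $(c-\alpha)(e'-e)\le c(e'-e)$. If $e'=e+\delta$, the total is unchanged. Otherwise both totals are at least $E$, and they differ by $\delta-(e'-e)$. By (M), every $R_\beta$ is $\ell_0$-Lipschitz on $[E,(1+x)E]$. In both cases,
$$G(c)\le c(e'-e)+\ell_0\big(\delta-(e'-e)\big),$$
which proves (A.11).

The function $G$ is Lipschitz, and $-G'=e(\cdot,m_2)-e(\cdot,m_1)$ a.e. Integration by parts gives
$$\int\big[e(\theta,m_2)-e(\theta,m_1)\big]f_\omega(c)\,dc=\int G\,df_\omega .$$
By (A.11), the right side lies between $-\delta\int(c\vee\ell_0)\,df_\omega^-$ and $\delta\int(c\vee\ell_0)\,df_\omega^+$. Also,
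$$\int(c\vee\ell_0)\,df^-_\omega-\int(c\vee\ell_0)\,df^+_\omega=\int_{\ell_0}^\infty f_\omega\le1 .$$
Integrating against $\nu$ proves (5.1).

The map $m\mapsto(2\Phi(m)+xm)/(2+x)$ sends $[0,E]$ into itself and has the same fixed points as $\Phi$. By (5.1), its Lipschitz constant is at most $x(2K^++1)/(2+x)$, which is less than $1$ when $xK^+<1$. This proves Theorem 5.1.

For part 1 of the corollary, $df_\omega^+$ is a point mass of size $f_\omega(0+)$ at $0$. If $\mu$ and $\lambda$ are constant beyond $E$, we may take $\ell_0=0$.

For part 2, take $f$ right-continuous. Then
$$\int_{[0,c]}(t\vee\ell_0)\,df(t)=(c\vee\ell_0)f(c)-\int_{(\ell_0,c)}f .$$
By unimodality, the positive part of $df$ lies to the left of its negative part. The essential supremum of the left side over $c>0$ is therefore $K^+$, and (3.1) gives $K^+=K_{1,\ell_0}(f)$. Finally, apply the construction of Appendix A.4 with $\beta=1$, $\ell=\ell_0$, $\mu=\varphi$, $\lambda=0$ and the given $\nu$. In both cases of that construction, $\varphi$ is $\ell_0$-Lipschitz beyond $E$, as required. ∎
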